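# Event-Based ADMM via the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the convergence theorem of Er, Trimpe, and Muehlebach for over-relaxed ADMM with event-based communication and packet drops. We give a proof with two advantages: (i) it replaces a linear matrix inequality and its asymptotic verification by the triangle inequality, and (ii) it does not need the condition number $\kappa$ to be large. The argument rests on a single one-step estimate for a weighted sum of two norms. It recovers the full theorem, including its prefactor, and lowers the constant $60$ to $36$. For the standard step-size and communication errors of size $\Delta$, it also improves the limiting accuracy from $\mathcal O(\kappa\Delta)$ to $\mathcal O(\sqrt\kappa\,\Delta)$. An example shows that this order is optimal.

## 1 Introduction

In distributed optimization, messages are often more expensive than local computation. Event-based methods save messages by letting an agent stay silent until its variable has moved by more than a threshold (Miskowicz, 2006). The other agents then compute with outdated values, and lost packets add further errors. A convergence analysis has to quantify how much speed and accuracy this costs.

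Er et al. (2025a, Thm. 4.1) do so for the over-relaxed Alternating Direction Method of Multipliers (ADMM), whose iterates approach a neighborhood of the solution at an accelerated linear rate. Their proof combines a quadratic Lyapunov function with two quadratic constraints and four parameters from Young's inequality. The resulting $4\times4$ matrix inequality is checked for large condition numbers by expanding its principal minors. A further symbolic computation bounds the size of the neighborhood.

We show that these computations become unnecessary if the Lyapunov function is a norm. Let $\tilde s$ and $\tilde u$ be the primal and dual errors. A suitable combination $a|\tilde s-\tilde u|+b|\tilde s+\tilde u|$ with $a+b<1$ bounds the next value of *both* norms, up to the communication errors. Summing a geometric series then gives convergence.

**Related Work:** One line of work analyzes ADMM through matrix inequalities. It starts with Nishihara et al. (2015), who build on Lessard et al. (2016), and includes Er et al. (2025a). For exact communication, França and Bento (2016) solve the matrix inequality explicitly, again by computing principal minors. Their quadratic form is proportional to $a|\tilde s-\tilde u|^2+b|\tilde s+\tilde u|^2$, with the same weights that we use.

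A second line treats ADMM as Douglas–Rachford splitting (Lions and Mercier, 1979; Eckstein and Bertsekas, 1992). The work closest to ours is Giselsson and Boyd (2017), who obtain the tight rate for exact communication from a contraction property of the reflected proximal map. That property (Lemma B.1, which we reprove), its use to contract the iteration, and the rate $q$ below are theirs. Their analysis follows the single variable $s-u$, which determines the state when the multiplier and the primal variable satisfy an exact subgradient relation. In the event-based algorithm this relation generally fails, both at initialization and afterwards. Carrying two norms lets us do without it.

A third line concerns disturbances. Summing bounded errors along a linearly convergent iteration is standard; see, for example, Bastianello et al. (2023) for a different distributed ADMM. Er et al. (2025b) give a general perturbation theorem based on converse Lyapunov functions, which takes the undisturbed rate as a hypothesis.

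**Contributions:**

**(i)** We give a short, self-contained proof of Thm. 4.1 of Er et al. (2025a), valid whenever the prefactor in that theorem is finite and positive.

**(ii)** The same proof gives a bound with a better rate and limiting accuracy, for every condition number and every relaxation parameter $\alpha\in(0,2)$.

**(iii)** We show that this accuracy is within a factor of three of the best possible when $\alpha\geq1$.

**Outline:** Sec. 2 recalls the algorithm, and Sec. 3 derives its error dynamics. Sec. 4 states the theorem, and Sec. 5 gives the lower bound. App. A bounds the communication errors, and App. B contains the convergence proof.

## 2 Event-Based Distributed Optimization

The problem and the algorithm are those of Er et al. (2025a, Sec. 3). The task is to solve

$$
\min_{x\in\mathbb R^n,\;z\in\mathbb R^d}\ f(x)+g(z)\quad\text{subject to}\quad Ax+Bz=c. \tag{1}
$$

**Assumption 2.1.** In (1), $f$ is $L$-smooth and $m$-strongly convex, $g$ is proper, closed, and convex, $A$ is square and nonsingular, and the columns of $B$ are linearly independent.

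We write $|\cdot|$ for the Euclidean norm and $\underline\sigma,\bar\sigma$ for the smallest and largest singular values of $A$. For a given $\epsilon\geq0$, the condition number and the step-size are

$$
\kappa=\frac{L\bar\sigma^2}{m\underline\sigma^2},\qquad \rho=\frac{\kappa^\epsilon\sqrt{mL}}{\underline\sigma\,\bar\sigma}. \tag{2}
$$

Three agents hold $r_k=Ax_k$, $s_k=Bz_k$, and the scaled multiplier $u_k$. A hat marks an estimate, and its superscript names the agent holding it. For instance, $\hat s^r_k$ is the $r$-agent's estimate of $s_k$.

**Algorithm 1 (Event-based over-relaxed ADMM).** Start from arbitrary $x_0,z_0$, with $u_0=0$ and exact estimates. For $k=0,1,\dots$, perform the following updates, each followed by an event-based transmission:

$$
\begin{aligned}
x_{k+1}&=\arg\min_x\ f(x)+\tfrac\rho2\,|Ax+\hat s^r_k-c+\hat u^r_k|^2,\\
z_{k+1}&=\arg\min_z\ g(z)+\tfrac\rho2\,|\alpha\hat r^s_{k+1}-(1-\alpha)s_k+Bz-\alpha c+\hat u^s_k|^2,\\
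u_{k+1}&=u_k+\alpha\hat r^u_{k+1}-(1-\alpha)\hat s^u_k+\hat s^u_{k+1}-\alpha c.
\end{aligned}
$$

**Communication:** The owner of $v\in\{r,s,u\}$ remembers the value $v_{[k]}$ that it last transmitted. If $|v_{k+1}-v_{[k]}|>\Delta^v$, it sends the increment $v_{k+1}-v_{[k]}$, which the receivers add to their estimates. An increment may be lost, and lost increments have norm at most $\bar\chi^v$. After every $T$ iterations, a reset transmits the current values and makes all estimates exact.

We set

$$
D^v=\Delta^v+T\bar\chi^v,\qquad \Delta=D^r+D^s+D^u.
$$

The analysis needs only one property of the protocol. It was observed by Er et al. (2025a), and we include the proof in App. A.

**Proposition 2.2.** *Every estimate of $v_k$, for $v\in\{r,s,u\}$, lies within distance $D^v$ of $v_k$.*

## 3 The Error as a Dynamical System

Let $K=\kappa^{\epsilon+1/2}\geq1$ and $F(r)=f(A^{-1}r)/\rho$. By (2), $F$ is strongly convex with constant $m/(\rho\bar\sigma^2)=1/K$, and smooth with constant $L/(\rho\underline\sigma^2)=\kappa^{1/2-\epsilon}\leq K$.

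Eliminating $x$ from (1) leaves the strongly convex objective $\rho F(c-Bz)+g(z)$, which has a unique minimizer $z_*$. With $s_*=Bz_*$, the optimality conditions read

$$
r_*+s_*=c,\qquad u_*=-\nabla F(r_*),\qquad -\rho B^\top u_*\in\partial g(z_*). \tag{3}
$$

The state is $\xi_k=(s_k,u_k)$, and $\xi_*=(s_*,u_*)$. A tilde denotes the deviation from the optimum, as in $\tilde s_k=s_k-s_*$.

Fix an iteration $k$. The estimation errors enter the three updates through

$$
\begin{aligned}
e_1&=(\hat s^r_k-s_k)+(\hat u^r_k-u_k),\\
e_2&=\alpha(\hat r^s_{k+1}-r_{k+1})+(\hat u^s_k-u_k),\\
e_3&=\alpha(\hat r^u_{k+1}-r_{k+1})+(\alpha-1)(\hat s^u_k-s_k)+(\hat s^u_{k+1}-s_{k+1}).
\end{aligned}
$$

Let $y$ be the vector inside the norm of the $z$-update, evaluated at $z_{k+1}$, and put

$$
\beta=\nabla F(r_{k+1})-\nabla F(r_*),\qquad \gamma=u_*-y,\qquad t=(1-\alpha)\tilde s_k-\tilde u_k-\alpha\tilde r_{k+1}.
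$$

The $x$-update satisfies $\nabla F(r_{k+1})+r_{k+1}+\hat s^r_k-c+\hat u^r_k=0$. By (3), this equation, the definition of $y$, and the $u$-update become, in turn,

$$
\tilde r_{k+1}+\beta=-(\tilde s_k+\tilde u_k+e_1), \tag{4}
$$

$$
\tilde s_{k+1}+\gamma=t-e_2, \tag{5}
$$

$$
\tilde s_{k+1}-\tilde u_{k+1}=t-e_3. \tag{6}
$$

The $z$-update satisfies $-\rho B^\top y\in\partial g(z_{k+1})$. Since $\partial g$ is monotone, comparison with (3) gives

$$
\gamma^\top\tilde s_{k+1}\geq0. \tag{7}
$$

## 4 Convergence Analysis

Our main result follows from (4)–(7) and is proved in App. B.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, and run Alg. 1 with the step-size (2) and $\alpha\in(0,2)$. Let $K=\kappa^{\epsilon+1/2}$ and $q=1-\alpha/(K+1)$. Then, for all $k\geq1$,*

$$
|\xi_k-\xi_*|\leq\sqrt{1+|\alpha-1|}\;q^{k-\frac12}\,|\xi_0-\xi_*|+\frac{3(K+1)}{\min\{1,\alpha\}}\,\Delta. \tag{8}
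$$

*If moreover $(\alpha-1)^2<1-1/\sqrt\kappa$, then, for all $k\geq0$,*

$$
|\xi_k-\xi_*|^2\leq\kappa_P\,|\xi_0-\xi_*|^2\left(1-\frac{\alpha}{4\kappa^{\epsilon+\frac12}}\right)^{2k}+\frac{36\,\kappa^{2+2\epsilon}}{\alpha(1-|\alpha-1|)}\,\Delta^2, \tag{9}
$$

*where*

$$
\kappa_P=\frac{2\sqrt\kappa-1+\sqrt{4\kappa(\alpha-1)^2+1}}{2\sqrt\kappa-1-\sqrt{4\kappa(\alpha-1)^2+1}}.
$$

Four comments relate this to the original result.

**(i)** Thm. 4.1 of Er et al. (2025a) is (9) with $60$ in place of $36$, for $\alpha\in\big(0.675,\,1+\sqrt{1-1/\sqrt\kappa}\,\big)$ and sufficiently large $\kappa$. Our hypothesis covers this whole interval for every $\kappa\geq2$, because $0.325^2<1-1/\sqrt2$. The hypothesis says exactly that the denominator of $\kappa_P$ is positive.

**(ii)** When $\alpha=1$ and $\epsilon=0$, (8) gives $\limsup_k|\xi_k-\xi_*|\leq3(\sqrt\kappa+1)\Delta$. The corresponding bound of Er et al. (2025a) is $8\kappa\Delta$.

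**(iii)** The protocol enters only through Prop. 2.2, so additional randomly triggered transmissions are allowed. If the two links carrying $v$ have different thresholds or drop bounds, one takes the larger of the two values of $D^v$.

**(iv)** The original proof applies Young's inequality to the indefinite forms $M^1,M^2$ of its App. D, for which that inequality does not hold in general. Our proof establishes the theorem without this step.

## 5 A Worst-Case Example

The following instance shows that the error term in (8) has the right order. Take $A=I_2$, $B=-I_2$, $c=0$, $g=0$, and $f(x)=\frac12x^\top\operatorname{diag}(m,L)\,x$, with no packet drops. Then $\xi_*=0$ and $\rho=Km$. Start from

$$
x_0=z_0=h:=\big((K+1)\Delta^r,\,0\big).
$$

While $(s_k,u_k)=(-h,0)$ and the estimates of $(r,s,u)$ equal $(h,-h,0)$, Alg. 1 returns

$$
r_{k+1}=\frac{K}{K+1}\,h,\qquad s_{k+1}=-h,\qquad u_{k+1}=0.
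$$

Since $|r_{k+1}-h|=\Delta^r$, no agent transmits. Hence $|\xi_k-\xi_*|=(K+1)\Delta^r$ for all $k\leq T$.

Now consider any bound $|\xi_k-\xi_*|\leq c_k|\xi_0-\xi_*|+C\Delta$, where $c_k\to0$ and neither $c_k$ nor $C$ depends on $T$ or the thresholds. Taking $T$ large and $\Delta^s,\Delta^u$ small forces $C\geq K+1$. For $\alpha\geq1$, (8) achieves $C=3(K+1)$.

## 6 Conclusion

The convergence guarantee for event-based ADMM follows from one estimate on the sum and the difference of the primal and dual errors. The estimate holds for every condition number and determines the worst-case limiting accuracy up to the factor $3/\min\{1,\alpha\}$.

**Limitations:** Like the original theorem, our result assumes an invertible $A$, a smooth and strongly convex $f$, and exactly solved subproblems. We do not address the separate nonconvex result of Er et al. (2025a).

**Discussion:** The simplification comes from postponing the squaring. A quadratic Lyapunov function creates cross terms between state and disturbance at every step, and these must be absorbed by a small contraction margin. With a norm, the disturbances simply add up, and only one cross term appears, at the very end.

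## Appendix A: Proof of Prop. 2.2

An estimate equals the last transmitted value $v_{[k]}$ minus the increments lost since the latest reset, or since the start. There are at most $T$ of these, each of norm at most $\bar\chi^v$. The triggering rule ensures $|v_{[k]}-v_k|\leq\Delta^v$, so the total error is at most $\Delta^v+T\bar\chi^v$. ∎

## Appendix B: Proof of Thm. 4.1

We define

$$
\delta=\frac{K-1}{K+1},\qquad a=1-\frac\alpha2,\qquad b=\frac{\alpha\delta}2,\qquad V_k=a\,|\tilde s_k-\tilde u_k|+b\,|\tilde s_k+\tilde u_k|.
$$

The weights are nonnegative, and $a+b=q\in(0,1)$. The first lemma is the contraction property of Giselsson and Boyd (2017, Thm. 1).

**Lemma B.1.** $|\tilde r_{k+1}-\beta|\leq\delta\,|\tilde r_{k+1}+\beta|$.

*Proof.* Keep the points $r_{k+1}$ and $r_*$ fixed. If $F$ is twice continuously differentiable, then $\beta=H\tilde r_{k+1}$, where $H$ is the average of $\nabla^2F$ over the segment between them. The matrix $H$ is symmetric, and its eigenvalues $\lambda\in[1/K,K]$ satisfy $|1-\lambda|\leq\delta(1+\lambda)$. The claim follows in an orthonormal eigenbasis of $H$. For general $F$, apply this to mollifications of $F$, which have the same two constants and whose gradients converge pointwise to $\nabla F$. ∎

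**Lemma B.2.** *Let $E=3\max\{1,\alpha\}\,\Delta$. For all $k\geq0$ and both signs,*

$$
|\tilde s_{k+1}\pm\tilde u_{k+1}|\leq V_k+E.
$$

*Proof.* By the definition of $t$ and by (4),

$$
t=a(\tilde s_k-\tilde u_k)-\tfrac\alpha2\,(2\tilde r_{k+1}+\tilde s_k+\tilde u_k)=a(\tilde s_k-\tilde u_k)-\tfrac\alpha2\,(\tilde r_{k+1}-\beta-e_1).
$$

Lemma B.1 and (4) give $|\tilde r_{k+1}-\beta|\leq\delta|\tilde s_k+\tilde u_k|+|e_1|$, and therefore

$$
|t|\leq V_k+\alpha|e_1|.
$$

Next, (5) and (6) show that

$$
\tilde s_{k+1}-\tilde u_{k+1}=t-e_3,\qquad \tilde s_{k+1}+\tilde u_{k+1}=(\tilde s_{k+1}-\gamma)-e_2+e_3.
$$

By (7) and (5), $|\tilde s_{k+1}-\gamma|\leq|\tilde s_{k+1}+\gamma|\leq|t|+|e_2|$. Both vectors thus have norm at most $V_k+\alpha|e_1|+2|e_2|+|e_3|$. Finally, Prop. 2.2 yields

$$
\alpha|e_1|+2|e_2|+|e_3|\leq3\alpha D^r+(\alpha+1+|\alpha-1|)D^s+(\alpha+2)D^u\leq E. \qquad ∎
$$

*Proof of (8).* Lemma B.2 gives $V_{k+1}\leq(a+b)(V_k+E)=q(V_k+E)$. By induction,

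$$
V_k+E\leq q^kV_0+(1+q+\dots+q^k)E.
$$

The parallelogram law reads $2|\tilde\xi_k|^2=|\tilde s_k-\tilde u_k|^2+|\tilde s_k+\tilde u_k|^2$. Combined with Lemma B.2, it shows that for $k\geq1$,

$$
|\tilde\xi_k|\leq V_{k-1}+E\leq q^{k-1}V_0+\frac{E}{1-q}=q^{k-1}V_0+\frac{3(K+1)}{\min\{1,\alpha\}}\,\Delta.
$$

Both $a$ and $b$ are at most $(1+|\alpha-1|)/2$. The Cauchy–Schwarz inequality and the parallelogram law therefore give

$$
V_0^2\leq q\,\big(a|\tilde s_0-\tilde u_0|^2+b|\tilde s_0+\tilde u_0|^2\big)\leq q\,(1+|\alpha-1|)\,|\tilde\xi_0|^2,
$$

which proves (8). ∎

*Proof of (9).* Write

$$
\kappa_P=\frac{1+w}{1-w},\qquad w=\frac{\sqrt{4\kappa(\alpha-1)^2+1}}{2\sqrt\kappa-1}.
$$

The hypothesis on $\alpha$ is equivalent to $w<1$. Dropping either term under the root shows that $w\geq|\alpha-1|$ and $w\geq1/(2\sqrt\kappa-1)\geq1/\kappa$.

The case $k=0$ holds because $\kappa_P\geq1$. For $k\geq1$, we square (8), using $(X+Y)^2\leq X^2/(1-w)+Y^2/w$ and $K+1\leq2K$. This gives

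$$
|\tilde\xi_k|^2\leq\kappa_P\,q^{2k-1}\,|\tilde\xi_0|^2+\frac{36\,\kappa K^2}{\min\{1,\alpha\}^2}\,\Delta^2.
$$

In the first term,

$$
q^{2k-1}\leq q^k\leq\Big(1-\frac{\alpha}{2K}\Big)^k\leq\Big(1-\frac{\alpha}{4K}\Big)^{2k}.
$$

In the second term, $\kappa K^2=\kappa^{2+2\epsilon}$ and $\min\{1,\alpha\}^2\geq\min\{\alpha(2-\alpha),\alpha^2\}=\alpha(1-|\alpha-1|)$. This proves (9). ∎
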